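# Minimax Fast Rates for Multi-Task Classification with Graph-Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning with graph-dependent data, the known fast risk bounds grow with the fractional chromatic number of the dependency graph and do not decrease with the number of tasks $K$. We study the best possible rate for classes of VC dimension $d$ under the Bernstein condition with constant $B$, and find two regimes. On every graph $G$ with $n$ vertices, once the sample is large compared with $d$, $B$ and the maximum degree, the minimax excess risk is
$$\Theta\Big(\frac{B\,d\log(eKn/d)}{K\,\alpha^*(G)}\Big),$$
where $\alpha^*$ is the fractional packing number. Dependence then costs at most the clique number, however large the chromatic number is. Once $d$ exceeds the independence number $\alpha(G)$ by a logarithmic factor, the rate for fixed $B$ becomes $\min\{1,d/(K\alpha(G))\}$ up to logarithms, again on every graph. The transition can be abrupt, so no single effective sample size describes a dependency graph. The main tool is a Bernstein-type inequality for a count from which a few neighborhoods have been deleted.

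## 1 Introduction

Training examples are often dependent, and a dependency graph records which of them may interact. Most generalization bounds in this model follow Janson [2]. They split the sample into independent sets, apply an i.i.d. bound to each, and replace the sample size $n$ by $n/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number [3–6].

For multi-task learning with multi-graph dependent data (MTL-MGD), Shao and Wu [1] combined this method with localization and obtained bounds of order $\chi_f\log n/n$. They left open whether the factor $1/K$, known for i.i.d. data [8], can be recovered. Their analysis also does not say whether $\chi_f$ reflects the difficulty of the problem or only the method of proof. We therefore ask:

**Q1**: *What is the optimal fast rate on a given dependency graph?*

Improving the upper bound requires a concentration inequality that is not based on coloring:

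**Q2**: *Is there a Bernstein-type inequality for graph-dependent variables whose leading variance term is free of the chromatic number?*

We answer Q2 for indicator variables. We then answer Q1 for binary classification, outside an explicit intermediate range of $d$.

**Contributions.** Table 1 compares the results with earlier work.

1. **The minimax rate for large samples.** For every graph we determine the rate up to universal constants, including the logarithm and the dependence on $B$ and $K$ (Theorem 1(1)). The relevant sample size is $K\alpha^*(G)\ge Kn/\omega(G)$, where $\omega$ is the clique number. On triangle-free graphs the rate is that of i.i.d. data.
2. **A second regime for rich classes.** For every graph, some class of dimension $O(\alpha\log(en/\alpha))$ cannot be learned from one task, even without noise. This determines the rate for large $d$ up to logarithms (Theorem 1(2)).
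3. **A new concentration inequality.** After a few neighborhoods are deleted, a weighted count of rare events has deviations of Poisson order (Theorem 4).

**Table 1.** Comparison with related work. The losses and classes vary between rows.

| Ref. | Setting | Sample size in the bound | Matching minimax lower bound |
|---|---|---|---|
| [9] | one task, i.i.d. | $n$ | yes |
| [3, 4] | one task, dependency graph | $n/\chi_f$ | – |
| [7] | one task, known hypergraph of independent sources | fractional matching number | – |
| [1, 5] | $K$ tasks, dependency graphs | $n/\chi_f$ | – |
| This paper | $K$ independent tasks, any graph, small $d$ | $K\alpha^*$ | up to constants |
| This paper | $K$ independent tasks, any graph, large $d$ | $K\alpha$ | up to logarithms, for fixed $B$ |

### 1.1 Related Work

**Concentration inequalities.** The closest work is that of Wang, Guo and Ramon [7]. They assume that the examples are functions of independent sources arranged in a known hypergraph, and they prove a Bennett inequality for sums weighted by a fractional matching. Our clique weights are the analogue of their weights. A general dependency graph provides no such sources, so their proof does not apply. We show instead that *rare* events mostly cluster on cliques.

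Trimming is a classical way to obtain sub-Gaussian estimates [13]. Our penalized count resembles the Lipschitz extensions used in node privacy [15]. Differentiating a Laplace transform and removing one neighborhood follows Janson [10]. Shearer [11], and Scott and Sokal [12], used the hard-core model to find the smallest probability that no event occurs. We use it to make that probability large.

**Generalization.** Massart and Nédélec [9] determined the i.i.d. rate under a margin condition, and our first lower bound adapts their use of sparse hypotheses. Our learner selects a hypothesis by min–max comparisons, as in [14]. Dependence is known to affect only a burn-in time for certain mixing processes [16], and i.i.d. rates are known under Dobrushin-type conditions [17]. Those models limit the strength of dependence, whereas adjacent examples here may be arbitrarily dependent.

## 2 Preliminaries

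**Notations.** Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. For a vertex set $D$, the set $N[D]$ consists of $D$ and its neighbors. We write $w(U)=\sum_{v\in U}w_v$.

### 2.1 Dependency Graph

Let $G$ have $n$ vertices, maximum degree $\Delta$, independence number $\alpha$ and clique number $\omega$.

**Definition 1** (Dependency graph [2, 12]). Variables $(Z_v)$ are *$G$-dependent* if each $Z_v$ is independent of $(Z_u)_{u\notin N[v]}$. They are *strongly $G$-dependent* if any two disjoint vertex sets with no edge between them index independent families.

Strong dependence, which is the definition in [6], is the more restrictive assumption.

**Definition 2** (Fractional packing number [18]). A *fractional packing* is a vector $w\ge0$ with $w(U)\le1$ for every clique $U$. The largest total weight of a fractional packing is denoted by $\alpha^*$.

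We have
$$n/\chi_f\le\alpha\le\alpha^*,\qquad \alpha^*\ge n/\omega\ge n/(\Delta+1).$$
We call $G$ *locally perfect* if every $N[v]$ induces a perfect graph. Triangle-free graphs are examples.

### 2.2 Problem Setting

Task $k\in[K]$ has a distribution $P_k$ on $\mathcal X\times\{0,1\}$ and a $G$-dependent sample $Z_{kv}=(X_{kv},Y_{kv})$, with every $Z_{kv}\sim P_k$. Different tasks have independent samples. The pooled sample is therefore $\Gamma$-dependent, where $\Gamma$ consists of $K$ disjoint copies of $G$. Section 5 treats dependent tasks and unequal graphs.

A hypothesis $h=(h_1,\dots,h_K)$ is a binary function on $[K]\times\mathcal X$. The class $\mathcal H$ is countable and has VC dimension at most $d$ on this domain, where $1\le d\le Kn$. Put
$$P=\frac1K\sum_k\delta_k\otimes P_k,\qquad \Lambda=\log\frac{eKn}{d}.$$
Let $L_h$ be the 0–1 loss and let $h^*$ minimize $P(L_h)$ over $\mathcal H$. The excess risk is $\mathcal E(h)=P(L_h-L_{h^*})$.

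**Assumption 1** (Bernstein condition, as in [1]). For some $B\ge1$, every $h\in\mathcal H$ satisfies $P(h\ne h^*)\le B\,\mathcal E(h)$.

The minimax risk is
$$\mathfrak M(G,K,d,B)=\sup_{\mathcal H}\ \inf_{\hat h}\ \sup\ \mathbb E\,\mathcal E(\hat h).$$
The last supremum is over all sample laws as above that satisfy Assumption 1. The learner knows $G$ and may be randomized or improper.

## 3 Main Results

We first state the risk bounds and then the tools used to prove them.

### 3.1 Minimax Risk Bounds for MTL-MGD

**Theorem 1** (The two regimes, proof in Appendix B.4). *The following hold for every graph $G$.*

1. *If $B\ge2$ and $\alpha^*\ge CB^3(\Delta+1)^2d\Lambda$, then*
$$\mathfrak M(G,K,d,B)\asymp\frac{Bd\Lambda}{K\alpha^*}.$$
2. *If $d\ge3\alpha\log(en/\alpha)$, then*
$$c\min\Big\{1,\frac{d}{K\alpha\log(en/\alpha)}\Big\}\le\mathfrak M(G,K,d,B)\le C\min\Big\{1,\frac{Bd\Lambda}{K\alpha}\Big\}.$$

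*Part 1 also holds if only strongly $G$-dependent samples are allowed.*

**Remark.** For fixed $B\ge2$, $d$, $K$ and $\Delta$, part 1 applies to every sufficiently large graph. On vertex-transitive graphs, $\alpha^*=n/\omega$ and $\alpha=n/\chi_f$. The price of dependence is then $\omega$ in the first regime and, up to logarithms, $\chi_f$ in the second.

We now describe the learner. Fix a fractional packing $w$ of $G$ with total weight $m>0$, and copy it to $\Gamma$.

**Definition 3** (Neighborhood-trimmed count). For $S\subseteq V(\Gamma)$ and an integer $r\ge0$, let
$$W_r(S)=\min_{D\subseteq V(\Gamma),\ |D|\le r}w(S\setminus N[D]).$$

Let $S(h,g)$ be the set of sample positions where $h$ is wrong and $g$ is right. Given $\delta\in(0,1]$, set
$$t=\lceil12d\Lambda+\log(6/\delta)\rceil,\qquad \widehat R(h,g)=\frac{W_{7t}(S(h,g))-W_{7t}(S(g,h))}{Km}.$$
The learner returns
$$\hat h\in\arg\min_{h\in\mathcal H}\ \max_{g\in\mathcal H}\widehat R(h,g).\tag{1}$$
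The extrema exist because $\widehat R$ takes finitely many values. The learner does not need to know $B$.

**Theorem 2** (Upper bounds, proof in Appendix B.2). *Under Assumption 1, each of the following holds with probability at least $1-\delta$. In parts 1 and 2, $w$ is an optimal packing.*

1. *If $\alpha^*\ge CB^2\Delta^2t$, then $\mathcal E(\hat h)\le CBt/(K\alpha^*)$.*
2. *If $G$ is locally perfect and $\alpha^*\ge CB^2(\Delta+1)t$, then $\mathcal E(\hat h)\le CBt\log(\Delta+2)/(K\alpha^*)$.*
3. *If (1) is run on a maximum independent set with unit weights, then $\mathcal E(\hat h)\le CBt/(K\alpha)$.*

Part 3 is the usual bound for independent data and is included for comparison.

**Theorem 3** (Lower bounds, proof in Appendix B.3). *The following hold for every graph $G$.*

1. *If $B\ge2$ and $\alpha^*\ge B^2d\Lambda$, then, even for strongly $G$-dependent samples,*
$$\mathfrak M(G,K,d,B)\ge\frac{Bd}{132K\alpha^*}\log\frac{eK\alpha^*}{B^2d}.$$
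2. *Let $d_0=3\alpha\log(en/\alpha)$. Then, even for noiseless labels,*
$$\mathfrak M(G,K,d,B)\ge\frac17\min\Big\{1,\frac{\lfloor d/d_0\rfloor}{K}\Big\}.$$

### 3.2 Proof Techniques: A New Concentration Inequality and Two Constructions

**Setup.** Let $S\subseteq V(\Gamma)$ be a random set whose indicators are $\Gamma$-dependent. Suppose that $\mathbb P(v\in S)=p_k$ on the $k$-th copy of $G$. Put
$$\mu=\mathbb E\,w(S)=m\sum_kp_k,\qquad \bar p=\max_kp_k.$$

**Theorem 4** (A Bernstein-type inequality for trimmed counts, proof in Appendix B.1). *Let $t\ge1$ be an integer. Each of the following holds with probability at least $1-2e^{-t}$, simultaneously for all integers $r\in[6t,8t]$.*

1. *For every graph $G$,*
$$|W_r(S)-\mu|\le11\sqrt{(3+15\Delta^2\bar p)\,\mu t}.$$
2. *If $G$ is locally perfect and $\kappa_0=\lceil e^3(\Delta+1)\bar p+2\log(\Delta+1)+4\rceil$, then*
$$|W_r(S)-\mu|\le11\max\{\sqrt{3\kappa_0\mu t},\ \kappa_0t\}.$$

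**Remark.** Take $K=1$, $w\equiv1/\omega$ and $p\le\Delta^{-2}$. Then $\omega W_r(S)$ estimates $np$ to within $O(\sqrt{\omega npt})$. Coloring gives the leading term $\sqrt{\chi_fnpt}$ for the ordinary count [2]. Rare events are the relevant case for fast rates, since Assumption 1 makes a good hypothesis disagree with $h^*$ only rarely.

Each lower bound rests on a construction of a graph-dependent sample. Both are proved in Appendix B.3.

**Lemma 1** (Simulation from $\alpha^*$ examples). *Let $R$ be a distribution and $z_0$ a point. From a $\mathrm{Poisson}(\alpha^*)$ number of i.i.d. draws from $R$, one can generate, without knowing $R$, a strongly $G$-dependent sample with marginal $(1-e^{-1})R+e^{-1}\delta_{z_0}$.*

**Lemma 2** (Fair bits that often vanish together). *Let $i(G)$ be the number of independent sets of $G$, including the empty set. There are $G$-dependent fair bits $(\xi_v)$ with $\mathbb P(\xi\equiv0)=1/i(G)$.*

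## 4 Applications

**Sparse networks.** For every large $\Delta$ there are arbitrarily large triangle-free $\Delta$-regular graphs with $\alpha\le2n\log\Delta/\Delta$ [19]. They have $\chi_f\ge\Delta/(2\log\Delta)$, but $\alpha^*\ge n/2$.

**Corollary 1** (An abrupt transition, proof in Appendix B.4). *On these graphs,*
$$\mathfrak M(G,1,d,2)\le\frac{Cd\Lambda\log\Delta}{n}\le\frac{C\log\Delta}{\Delta}\quad\text{if }d\le\frac{cn}{\Delta\log\Delta},$$
$$\mathfrak M(G,1,d,2)\ge\frac17\quad\text{if }d\ge\frac{6n\log^2\Delta}{\Delta}.$$

Multiplying $d$ by $O(\log^3\Delta)$ thus multiplies the risk by at least $c\Delta/\log\Delta$. For i.i.d. data of any sample size, the risk grows at most linearly in $d$, up to logarithms. The corollary also shows that the degree condition in Theorem 2(2) is optimal up to logarithms.

**Dense networks.** For small classes without noise, $\alpha^*$ controls the risk with no condition on the degree.

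**Proposition 1** (Proof in Appendix B.4). *Let $K=1$, let $\mathcal H$ be finite, and let $P(L_{h^*})=0$. On every graph, any learner that returns a member of $\mathcal H$ with no training error has expected risk at most $|\mathcal H|/\alpha^*$.*

Almost all graphs on $n$ vertices have $\alpha,\omega\le2\log_2n$. On them the proposition gives $O(|\mathcal H|\log n/n)$, although $n/\chi_f$ is only logarithmic in $n$.

**Macro-AUC optimization.** In the reduction of [1, 5], the examples for one label are the $n_+n_-$ positive–negative pairs. Two pairs are adjacent when they share an instance. This graph has an independent set of size $\min(n_+,n_-)$ and is covered by that many cliques. Hence
$$\alpha=\alpha^*=\min(n_+,n_-).$$
By Theorems 2(3) and 3(1), the dependence on label imbalance found in [1] is the right one for 0–1 risk bounds that use only this graph. The lower bound concerns all laws with this graph, not only those formed from pairs.

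## 5 Discussion

**The number of tasks.** Theorem 1 gives the factor $1/K$ when tasks are independent. Some assumption across tasks is necessary. Without one, all tasks could have the same sample and the class could be $\{(h,\dots,h)\}$, so the minimax risk would be at least $\mathfrak M(G,1,d,B)$. For classification, this answers the question about $K$ in [1].

**Unequal graphs.** Suppose task $k$ has graph $G_k$, and let $n$ and $\Delta$ be the largest order and degree. Theorem 2 holds with the smallest values of $\alpha^*$ and $\alpha$, after scaling the packings to a common total. Theorem 3 holds with their largest values. The proofs are unchanged.

**Strong dependence.** All results except Lemma 2 and the lower bounds derived from it hold under both notions in Definition 1. These remaining results also hold under the strong notion if no component of $G$ contains an induced pair of disjoint edges. Indeed, the construction is independent across components. Within such a component, one of any two non-adjacent sets is an independent set, so the two notions coincide. Examples are disjoint unions of complements of high-girth graphs, where $\alpha^*/\alpha$ can be a positive power of $\Delta$ [20]. We do not know whether Theorem 3(2) holds under strong dependence for every graph.

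**Other limitations.** The rate between the two regimes of Theorem 1 remains open for general graphs. We make no claim that (1) can be computed efficiently. The argument is specific to the 0–1 loss, for which a small second moment means a rare event.

## 6 Conclusion

For classification from graph-dependent data, the fractional packing number determines the minimax fast rate on large samples. The independence number determines it for rich classes. Coloring bounds can be nearly optimal in the second regime while losing an unbounded factor in the first.

## References

[1] X. Shao and G. Wu. Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv preprint, 2025.

[2] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.

[3] N. Usunier, M.-R. Amini and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NIPS*, 2005.

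[4] L. Ralaivola and M.-R. Amini. Entropy-based concentration inequalities for dependent variables. *ICML*, 2015.

[5] G. Wu, C. Li and Y. Yin. Towards understanding generalization of Macro-AUC in multi-label learning. *ICML*, 2023.

[6] R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under graph-dependence: a survey. arXiv:2203.13534.

[7] Y. Wang, Z.-C. Guo and J. Ramon. Learning from networked examples. arXiv:1405.2600.

[8] N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi and G. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. *JMLR*, 2018.

[9] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[10] S. Janson. New versions of Suen's correlation inequality. *Random Structures & Algorithms*, 1998.

[11] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 1985.

[12] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 2005.

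[13] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics*, 2021.

[14] G. Lecué and M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 2020.

[15] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[16] I. Ziemann and S. Tu. Learning with little mixing. *NeurIPS*, 2022.

[17] Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019. See also *Uniform convergence and optimal agnostic learning under Dobrushin dependence*, arXiv:2612.24970.

[18] C. E. Shannon. The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 1956.

[19] B. Bollobás. The independence ratio of regular graphs. *Proceedings of the AMS*, 1981.

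[20] P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 1959.

[21] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

[22] L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics*, 1972.

[23] J. Komlós, J. Pach and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 1992.

## Appendix A Background Knowledge

We use four standard facts.

- **Sauer–Shelah.** A class of VC dimension at most $d$ has at most $(es/d)^d$ traces on $s\ge d$ points.
- **Haussler [21].** Such a class contains an $\eta$-net for the distance $P(h\ne g)$ of size at most $e(d+1)(2e/\eta)^d$.
- **Fano.** If $\theta$ is uniform on $s\ge2$ values, any estimate of $\theta$ from data $Z$ is wrong with probability at least $1-(I(\theta;Z)+\log2)/\log s$. For any law $Q$, we have $I(\theta;Z)\le\max_\theta\mathrm{KL}(\mathbb P_\theta\|Q)$.
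- **Lovász [22].** The vertices of a perfect graph $F$ can be covered by $\alpha(F)$ cliques.

## Appendix B Proofs

### B.1 Proof of Theorem 4

The case $\mu=0$ is trivial, so assume $\mu>0$. Write
$$I_v=\mathbf 1\{v\in S\},\qquad p_v=\mathbb EI_v,\qquad \ell_v=w(S\cap N[v]),\qquad \ell_v^+=\max_{u\in N[v]}\ell_u.$$
Note that $w_v\le1$ and that $p_v$ is constant on each component of $\Gamma$.

**Step 1: a penalized count.** For $\kappa>0$ define
$$T_\kappa(S)=\min_{D\subseteq V(\Gamma)}\{w(S\setminus N[D])+\kappa|D|\}.$$
This function is nondecreasing in $S$ and is at most $w(S)$. Adding $J$ to a minimizer for $S\setminus N[J]$ gives the first bound below. Reusing a minimizer for $S\setminus N[v]$ gives the second:
$$0\le T_\kappa(S)-T_\kappa(S\setminus N[J])\le\kappa|J|,\qquad T_\kappa(S)-T_\kappa(S\setminus N[v])\le\ell_v.\tag{2}$$

Let $D$ be a smallest minimizer for $S$. Every $u\in D$ has $\ell_u>\kappa$, since otherwise $u$ could be dropped. Therefore
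$$w(S)-T_\kappa(S)\le w(S\cap N[D])\le\sum_vw_vI_v\mathbf 1\{\ell_v^+>\kappa\}.\tag{3}$$

**Step 2: tilted laws are sparse.** Call a law $Q$ of $S$ *sparse* if
$$Q(J\subseteq S)\le\prod_{v\in J}(ep_v)\quad\text{for every independent set }J.$$
For $|\theta|\le1/\kappa$, let $Q_\theta$ have density proportional to $e^{\theta T_\kappa(S)}$.

Let $J$ be independent. Applying Definition 1 to its vertices one at a time gives
$$\mathbb E\big[\mathbf 1\{J\subseteq S\}e^{\theta T_\kappa(S\setminus N[J])}\big]=\Big(\prod_{v\in J}p_v\Big)\mathbb Ee^{\theta T_\kappa(S\setminus N[J])}.$$
By (2), the ratio $e^{\theta T_\kappa(S)}/e^{\theta T_\kappa(S\setminus N[J])}$ lies in $[1,e^{|J|}]$ if $\theta\ge0$, and in $[e^{-|J|},1]$ if $\theta\le0$. In both cases $Q_\theta$ is sparse.

**Step 3: a variance bound for sparse laws.** Define
$$(\sigma^2,\kappa_{\min})=\begin{cases}\big((3+15\Delta^2\bar p)\mu,\ 0\big)&\text{in part 1},\\ (3\kappa_0\mu,\ \kappa_0)&\text{in part 2}.\end{cases}$$
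We claim that every sparse $Q$ and every positive $\kappa\ge\kappa_{\min}$ satisfy
$$\mathbb E_Q\sum_vw_vI_v\ell_v\le\sigma^2,\qquad \kappa\,\mathbb E_Q\sum_vw_vI_v\mathbf 1\{\ell_v^+>\kappa\}\le\sigma^2.\tag{4}$$

*Part 1.* Both left sides are at most $\mathbb E_Q\sum_vw_vI_v\ell_v^+$. The vertices of $S\cap N[v]$ that are adjacent to all its other vertices form a clique, so their total weight is at most 1. Every remaining vertex belongs to a non-adjacent pair of neighbors of $v$ in $S$. Hence
$$I_v\ell_v^+\le I_v+\sum_{\substack{u,u'\sim v\\u\ne u',\ u\not\sim u'}}I_uI_{u'}+\sum_{\mathrm{dist}(u,v)=2}I_vI_u.$$
Each sum has at most $\Delta^2$ terms, and each term involves an independent pair. Thus
$$\mathbb E_QI_v\ell_v^+\le ep_v+2e^2\Delta^2p_v^2\le(3+15\Delta^2\bar p)p_v,$$
which proves (4).

*Part 2.* Let $a_v$ be the independence number of the graph induced on $S\cap N[v]$. This graph is perfect, so it is covered by $a_v$ cliques, and $\ell_v\le a_v$. Put $\beta=e^2(\Delta+1)p_v$. We have $\kappa_0\ge\max\{e\beta,4\}$. For an integer $j\ge\kappa_0$, sparsity gives
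$$Q(a_v\ge j)\le\binom{\Delta+1}{j}(ep_v)^j\le(\beta/j)^j\le\frac\beta je^{1-j}\le\beta e^{-j}.$$
The definition of $\kappa_0$ also gives $(\Delta+1)\beta e^{-\kappa_0}\le p_v$. Consequently,
$$\mathbb E_QI_v\ell_v\le\kappa_0ep_v+\sum_{j>\kappa_0}Q(a_v\ge j)\le(e\kappa_0+1)p_v\le3\kappa_0p_v.$$
Taking $j=\lfloor\kappa\rfloor+1$ and a union bound over $N[v]$ gives
$$\kappa\,Q(\ell_v^+>\kappa)\le(\Delta+1)\beta e^{-\kappa_0}\le p_v.$$
These two bounds prove (4).

**Step 4: concentration of the penalized count.** Fix a positive $\kappa\ge\kappa_{\min}$. Write $T=T_\kappa(S)$ and $T^v=T_\kappa(S\setminus N[v])$. Then $T^v\le T$, and $T^v$ is independent of $I_v$.

Let $0\le\theta\le1/\kappa$. Using (2) and $1-e^{-z}\le z$,
$$\mathbb EI_ve^{\theta T}=p_v\mathbb Ee^{\theta T^v}+\mathbb EI_v(e^{\theta T}-e^{\theta T^v})\le p_v\mathbb Ee^{\theta T}+\theta\,\mathbb EI_v\ell_ve^{\theta T}.$$
Similarly, using $e^z-1\le2z$ on $[0,1]$,
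$$\mathbb EI_ve^{-\theta T}\ge p_v\mathbb Ee^{-\theta T}-2\theta\,\mathbb EI_v\ell_ve^{-\theta T}.$$
Multiply by $w_v$ and sum over $v$. Together with $T\le w(S)$, (3), Step 2 and (4), this gives
$$\mathbb E_{Q_\theta}T\le\mu+\theta\sigma^2,\qquad \mathbb E_{Q_{-\theta}}T\ge\mu-2\theta\sigma^2-\sigma^2/\kappa.$$
Since $\frac{d}{d\theta}\log\mathbb Ee^{\theta T}=\mathbb E_{Q_\theta}T$, integration yields
$$\log\mathbb Ee^{\pm(T-\mu)/\kappa}\le2\sigma^2/\kappa^2.$$
By Markov's inequality, for either sign,
$$\mathbb P\big(\pm(T_\kappa-\mu)>2\sigma^2/\kappa+\kappa t\big)\le e^{-t}.\tag{5}$$

**Step 5: from penalizing to trimming.** Set $\kappa=\max\{\kappa_{\min},\sigma/\sqrt t\}$. Apply (5) at $\kappa$ and at $2\kappa$. With probability at least $1-2e^{-t}$,
$$T_\kappa\ge\mu-3\kappa t,\qquad T_{2\kappa}\le\mu+3\kappa t.$$
A minimizer $D$ for $T_{2\kappa}$ satisfies $T_\kappa\le T_{2\kappa}-\kappa|D|$, so $|D|\le6t$. For $6t\le r\le8t$ it follows that
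$$\mu-11\kappa t\le T_\kappa-\kappa r\le W_r(S)\le T_{2\kappa}\le\mu+3\kappa t.$$
This proves both parts. ∎

### B.2 Proof of Theorem 2

Put
$$\bar n=Kn,\qquad M=\lceil61\bar n/d\rceil,\qquad \eta=\frac{d}{\bar nM}.$$
Let $\mathcal N\subseteq\mathcal H$ be an $\eta$-net given by Haussler's bound. Since $M\le62\bar n/d$ and $e(d+1)\le e^{2d}$,
$$|\mathcal N|M^d\le(2e^3\cdot62^2)^d(\bar n/d)^{3d}\le e^{12d\Lambda}\le\delta e^t/6.\tag{6}$$

A hypothesis may differ from its net point at many sample positions. The next lemma shows that a few neighborhoods cover all of them.

**Lemma 3.** *With probability at least $1-\delta/3$, the following holds for all $g\in\mathcal N$ and $h\in\mathcal H$ with $P(h\ne g)\le\eta$. The sample positions where $h\ne g$ lie in $N[D_0]$ for some $D_0$ with $|D_0|\le t$.*

*Proof.* A maximal independent subset of a vertex set dominates that set. It therefore suffices to exclude an independent set of $t$ positions where $h\ne g$. We use unbalanced double sampling, as in [23].

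Fix $g$ and an independent set $J$ of size $t$. The sets $\{h\ne g\}$ of $P$-measure at most $\eta$ form a class $\mathcal A$ of VC dimension at most $d$. Let $E$ be the event that some $A\in\mathcal A$ contains all the points indexed by $J$.

These $t$ points are independent. Place each at a uniformly random position in its own row of a $t\times M$ array. Fill the rest of the row with independent copies.

On $E$, select a witness $A$ using only the original points. The expected number of added points in $A$ is at most
$$Mn\sum_kP_k(A)\le M\bar n\eta=d\le t,$$
where $P_k(A)$ is the measure of the part of $A$ in task $k$. With conditional probability at least $1/2$, the set $A$ therefore contains at most $3t$ entries of the array.

Now condition on the array. The original positions are independent and uniform. By the AM–GM inequality, a fixed trace with at most $3t$ entries contains all of them with probability at most $(3/M)^t$. There are at most $(etM/d)^d\le e^tM^d$ traces. Hence
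$$\mathbb P(E)\le2M^d(3e/M)^t.$$
There are at most $(e\bar n/t)^t$ choices of $J$, and $tM\ge61\bar n\ge3e^3\bar n$. A union bound over $J$ and $g$ gives failure probability at most $2|\mathcal N|M^de^{-t}\le\delta/3$. ∎

Apply Theorem 4 to $S(g,h^*)$ and $S(h^*,g)$ for every $g\in\mathcal N$. By (6), the total failure probability is at most $4|\mathcal N|e^{-t}\le2\delta/3$. We work on the event where these bounds and Lemma 3 all hold.

Fix $h\in\mathcal H$ and its net point $g$. Put $q=P(g\ne h^*)$ and $\tau=t/(Km)$. Then
$$q\le B\mathcal E(h)+\eta,\qquad|\mathcal E(g)-\mathcal E(h)|\le\eta,\qquad\eta\le\tau.\tag{7}$$

If two sets $S,S'$ differ only inside $N[D_0]$ and $|D_0|\le t$, then adding $D_0$ to the deleted set shows that
$$W_{8t}(S')\le W_{7t}(S)\le W_{6t}(S').$$
The bounds of Theorem 4 for $g$ therefore transfer to $h$. The means of $w(S(g,h^*))$ and $w(S(h^*,g))$ differ by $Km\,\mathcal E(g)$. Both sets have $\mu\le Kmq$ and $\bar p\le Kq$.

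In part 1, Theorem 4(1) gives
$$|\widehat R(h,h^*)-\mathcal E(g)|\le40\sqrt{q\tau}+86\Delta q\sqrt{t/m}\le\frac q{2B}+1600B\tau.$$
Here we used $40\sqrt{q\tau}\le q/(4B)+1600B\tau$ and $m\ge(344B\Delta)^2t$.

In part 2, Theorem 4(2) gives
$$|\widehat R(h,h^*)-\mathcal E(g)|\le40\sqrt{\kappa_0q\tau}+22\kappa_0\tau\le\frac q{4B}+1622B\kappa_0\tau,$$
where $\kappa_0$ is the larger of its values for the two sets. It satisfies
$$\kappa_0\tau\le e^3(\Delta+1)qt/m+(2\log(\Delta+1)+5)\tau.$$
When $m\ge CB^2(\Delta+1)t$, the error is thus at most $q/(2B)+CB\tau\log(\Delta+2)$.

Let $\gamma=CB\tau$ in part 1 and $\gamma=CB\tau\log(\Delta+2)$ in part 2. By (7),
$$\widehat R(h,h^*)\ge\tfrac12\mathcal E(h)-\gamma\qquad\text{for all }h\in\mathcal H.$$
Since $\widehat R$ is antisymmetric, $\max_g\widehat R(h^*,g)\le\gamma$. The definition (1) then gives $\widehat R(\hat h,h^*)\le\gamma$, so $\mathcal E(\hat h)\le4\gamma$. Taking $m=\alpha^*$ proves parts 1 and 2.

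The argument uses $n$ only as an upper bound on the number of vertices. It therefore also applies to a maximum independent set, where $\Delta=0$ and $m=\alpha$. This proves part 3. ∎

### B.3 Proofs of the Lower Bounds

**Proof of Lemma 1.** By linear programming duality, there are weights $c_U\ge0$ on the cliques with
$$\sum_Uc_U=\alpha^*,\qquad \sum_{U\ni v}c_U\ge1\quad\text{for all }v.$$
Moving weight from $U$ to $U\setminus\{v\}$ as needed makes every constraint an equality.

Independently assign each draw to a clique $U$ with probability $c_U/\alpha^*$, and give it a uniform time stamp. By Poisson splitting, the collections received by different cliques are independent. Let $Z_v$ be the earliest draw assigned to a clique containing $v$, or $z_0$ if there is none.

The number of candidate draws for $v$ is $\mathrm{Poisson}(1)$, which gives the stated marginal. No clique meets two disjoint non-adjacent sets, so the sample is strongly $G$-dependent. ∎

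**Proof of Theorem 3(1).** Put
$$u=\frac{\alpha^*}{B^2d},\qquad \lambda=\log(eKu),\qquad s=\lceil32u/\lambda\rceil.$$
The hypothesis and $u\le n/d$ give $1\le\lambda\le\Lambda\le u$. Hence $32\le s\le33u/\lambda$, and
$$Ks\ge\frac{32}{e}\cdot\frac{e^\lambda}{\lambda}\ge e^{\lambda/2}.$$

Let $\mathcal X=\{0\}\cup([d]\times[s])$. For $\theta\in([K]\times[s])^d$ define
$$h_\theta(k,(i,a))=\mathbf 1\{\theta_i=(k,a)\},\qquad h_\theta(k,0)=0.$$
Each hypothesis takes the value 1 exactly $d$ times, so the class has VC dimension at most $d$.

Let $R_k$ draw $x$ uniformly from $[d]\times[s]$ and flip the label $h_\theta(k,x)$ with probability $(1-1/B)/2$. Generate the tasks independently by Lemma 1, with $z_0=(0,0)$. Then $h_\theta$ is the Bayes classifier, and every classifier $h$ satisfies
$$\mathcal E(h)\ge P(h\ne h_\theta)/B.$$
In particular, Assumption 1 holds.

Choose $\theta$ uniformly and give the learner all the underlying Poisson draws, which can only help it. Call the points $(k,(i,a))$ with a given $i$ the $i$-th block. The draws in different blocks are independent, and those in block $i$ depend only on $\theta_i$.

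Compare the law of block $i$ with its law under the all-zero hypothesis. They differ only in the labels at one point, which receives $\alpha^*/(ds)$ draws on average. As $B\ge2$,
$$I(\theta_i;\text{data})\le\frac{\alpha^*}{ds}\cdot\frac1B\log\frac{1+1/B}{1-1/B}\le\frac{4u}s\le\frac\lambda8\le\frac14\log(Ks).$$
By Fano's inequality and $Ks\ge32$, the learner disagrees with $h_\theta$ somewhere in block $i$ with probability at least $1/2$. Each point of a block has $P$-mass $(1-e^{-1})/(Kds)$. Summing over the blocks,
$$\mathbb E\,\mathcal E(\hat h)\ge\frac{1-e^{-1}}{2BKs}\ge\frac{\lambda}{132BKu}=\frac{Bd\lambda}{132K\alpha^*}.\qquad∎$$

**Proof of Lemma 2.** Choose a uniformly random independent set $I$. Set $\xi_v=1$ on $I$ and $\xi_v=0$ outside $N[I]$. On $N[I]\setminus I$, use fresh independent fair bits. Then $\xi\equiv0$ exactly when $I=\emptyset$.

Fix $v$ and condition on $J=I\setminus\{v\}$. There are two cases.

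- If $v$ has a neighbor in $J$, then $I=J$ and $\xi_v$ is a fresh fair bit.
- Otherwise, $I$ is equally likely to be $J$ or $J\cup\{v\}$, and $\xi_v=\mathbf 1\{v\in I\}$. Outside $N[v]$, both $I$ and $N[I]$ are the same under these two choices.

In either case, $\xi_v$ is fair conditionally on $J$ and $(\xi_u)_{u\notin N[v]}$. The bits are therefore fair and $G$-dependent. ∎

**Proof of Theorem 3(2).** First consider one task. Let $b=i(G)+1$ and $\mathcal X=\{0,1\}^b$. The class consists of the $b$ coordinate functions. Since $i(G)\le(en/\alpha)^\alpha$, its VC dimension is at most $\log_2b\le d_0$.

Choose $\theta$ uniformly from $[b]$. Let the labels $Y_v$ be independent fair bits. For each $j\ne\theta$, take an independent copy $\xi^{(j)}$ of the vector in Lemma 2. Put $\xi^{(\theta)}\equiv0$ and define
$$X_v(j)=Y_v\oplus\xi_v^{(j)}.$$
For every fixed $\theta$, this sample is $G$-dependent. Each $X_v$ is uniform and $Y_v=X_v(\theta)$. The labels are noiseless, so Assumption 1 holds with $B=1$.

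The sample determines all the vectors $\xi^{(j)}$. Let $\mathcal C=\{j:\xi^{(j)}\equiv0\}$. The likelihood is constant on $\mathcal C$ and zero elsewhere, so the posterior of $\theta$ is uniform on $\mathcal C$. Moreover,
$$\mathbb P(|\mathcal C|\ge2)=1-(1-1/i(G))^{i(G)}\ge1-e^{-1}.$$
Distinct coordinate functions disagree on half of $\mathcal X$. When $|\mathcal C|\ge2$, the triangle inequality shows that every classifier has posterior mean risk at least $1/4$. The Bayes risk is therefore at least $(1-e^{-1})/4>1/7$.

For $K$ tasks, use independent copies of this problem on $\min\{K,\lfloor d/d_0\rfloor\}$ tasks. Use a known constant target on the others. The product class has VC dimension at most $d$, and no task carries information about another. Averaging over the tasks proves the bound. ∎

### B.4 Proofs of Theorem 1 and the Applications

**Proof of Theorem 1.** Take $\delta=d/(Kn)$ in Theorem 2. Then $t\le15d\Lambda$. The failure event contributes at most $\delta$ to the expected excess risk, and this is absorbed by each bound. Theorem 2(1) and 2(3), together with $\mathcal E\le1$, give the upper bounds.

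In part 1, the quantity $u=\alpha^*/(B^2d)$ satisfies $u\ge B(\Delta+1)^2$. Hence
$$n/d\le(\Delta+1)B^2u\le u^3,\qquad\text{so}\qquad \Lambda\le3\log(eKu).$$
Theorem 3(1) now gives the matching lower bound. In part 2, use Theorem 3(2) and $\lfloor d/d_0\rfloor\ge d/(2d_0)$. ∎

**Proof of Corollary 1.** The function $z\log(en/z)$ is increasing on $(0,n]$. If $d\le cn/(\Delta\log\Delta)$, it follows that $d\Lambda\le c'n/\Delta$, where $c'\to0$ as $c\to0$. For small $c$, Theorem 2(2) applies with $\delta=d/n$ and $\alpha^*\ge n/2$. This gives the first claim.

The same monotonicity gives $d_0\le6n\log^2\Delta/\Delta$. Theorem 3(2) then gives the second claim. ∎

**Proof of Proposition 1.** Fix $h$, and let $S$ be the set of its training errors. The set
$$U=\{v\in S:S\subseteq N[v]\}$$
is a clique. By Definition 1,
$$\mathbb P(v\in U)=\mathcal E(h)\,\mathbb P(S\setminus N[v]=\emptyset)\ge\mathcal E(h)\,\mathbb P(S=\emptyset).$$
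For an optimal packing $w$, we obtain
$$1\ge\mathbb E\,w(U)\ge\alpha^*\,\mathcal E(h)\,\mathbb P(S=\emptyset).$$
The learner can return $h$ only when $S=\emptyset$. Summing over $h\in\mathcal H$ completes the proof. ∎
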